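\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\re}{\mathbb{R}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ksat}{\mathcal{K}_{\mathrm{SAT}}}
\newcommand{\PLI}{P\L I\xspace}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\qed}{\hfill\rule{1ex}{1.4ex}}
\allowdisplaybreaks

\title{\LARGE\bf Sharp Polyak-\L{}ojasiewicz inequalities and the convergence profile\\ of policy gradient for drift-controlled diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
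\maketitle

\begin{abstract}
This work studies which Polyak-\L ojasiewicz inequalities (\PLI) survive when continuous-time policy optimization passes from the linear quadratic regulator to nonlinear plants and nonlinear feedback. We consider uniformly elliptic diffusions on a torus or a bounded domain, with control-affine drift and quadratic input cost, that admit an optimal feedback. The search runs over all bounded measurable feedbacks, with no common bound. We prove that the natural gradient satisfies a saturated \PLI with respect to the largest optimality gap $H$ over initial states. The comparison function is explicit and depends on the plant only through a noise-to-control ratio $\theta$. Hence the natural gradient flow stays below one explicit linear-exponential curve, whose linear phase lasts about $H/\theta$. If the noise is matched to the control, and the problem is undiscounted or has dimension at least two, this curve is the exact worst case for each individual plant. For the Euclidean gradient of the average cost, taken with a weight dominated by the optimal occupation density, we prove a \PLI with constant of order $\ex^{-3H/\theta}$. An example shows that the exponent $3$ is optimal, that no \PLI need hold on any sublevel set of the average cost, and that the proximal gradient method can stall for a time of order $\ex^{2H/\theta}$. The convergence guarantees extend to $L_1$ penalties on the input.
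\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Much of reinforcement learning consists of improving a feedback law by gradient steps on its cost. This cost is rarely convex, and convergence is usually explained by a Polyak-\L ojasiewicz inequality (\PLI), which bounds the gradient from below by a function of the optimality gap \cite{polyak,karimi}. The shape of that function governs the speed of the gradient flow and its tolerance to errors \cite{cui}.

The linear quadratic regulator (LQR) has served as the test case. In discrete time, gradient dominance holds with a constant that does not depend on the gain \cite{fazel}. In continuous time it holds on each sublevel set \cite{mohammadi,bu}, and globally only in a saturated form \cite{cui,sontag25}. De Oliveira, Cui and Sontag \cite{source} arranged these variants into a hierarchy and isolated the saturated class $\Ksat$. They related it to a ``linear-exponential'' profile, in which the cost first falls at a bounded rate and only later decays exponentially. They also proposed extending the analysis to proximal flows. This leaves a basic question: is that profile a property of linear feedback, or of continuous-time control in general?

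For nonlinear controlled diffusions, several convergence theorems are available. In \cite{zhoulu} the gradient flow is shown to converge exponentially, assuming among other things that the policy stays in a bounded set of smooth functions. A regularity assumption on the flow also appears in \cite{hernandez}. In \cite{reisinger} a proximal method converges linearly to a stationary point under conditions such as a short horizon or a large discount, and \cite{sethi} treats mirror descent with entropy regularization. Policy iteration, which is a Newton method \cite{puterman}, is analyzed in \cite{kerimkulov,ma,gomes,unbounded}. To our knowledge, these works identify neither the optimal comparison function nor the worst-case profile when the size of the feedback is unrestricted. That is the regime in which saturation appears for the LQR.

In this work we find both, for the natural gradient of uniformly elliptic diffusions on a compact state space with control-affine drift and quadratic input cost. Section \ref{sec:setup} contains the main results. We prove a class-$\Ksat$ inequality for the worst-case optimality gap, with a comparison function that involves a single parameter $\theta$ of the plant. We integrate it to a closed-form linear-exponential bound. We then show that this bound is the exact worst case for \emph{every} plant with matched noise, provided that it is undiscounted or has dimension at least two. Section \ref{sec:appl} applies the inequality to iterative methods and to the Euclidean gradient. There the LQR turns out to be misleading: a noisy planar integrator satisfies none of the inequalities in the hierarchy of \cite{source}, and we determine the sharp exponent of the inequality that replaces them. Section \ref{sec:concl} lists what remains open. The proofs are collected in the appendix.

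%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theoretical Setup}
\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the essential supremum. Following \cite{source}, a \emph{class-$\Ksat$ lower bound} is a bound of the gradient norm by $\sqrt{as/(b+s)}$, where $s$ is the optimality gap and $a,b>0$. A \emph{positive-definite lower bound} allows any function that is positive for $s>0$. A \emph{local \PLI} is a bound by a positive multiple of $\sqrt s$ on some sublevel set $\{s\le\epsilon\}$ with $\epsilon>0$. Every condition in the hierarchy of \cite{source} implies one of the last two.

\subsection{Policy optimization problems and gradient methods}

Consider the system
\begin{equation}
dX_t=\big(f(X_t)+g(X_t)u_t\big)\,dt+\sigma(X_t)\,dB_t
\end{equation}
on an $n$-dimensional state space $\Omega$, where $u_t\in\re^m$ and $B$ is a Brownian motion. A \emph{policy} is any $k\in L^\infty(\Omega;\re^m)$. Let $\tau$ be the exit time from $\Omega$ under $u_t=k(X_t)$, and let $\lambda$ be the discount rate. We define
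\begin{equation}
\cR_kF(x)=\mathbb{E}_x\int_0^\tau \ex^{-\lambda t}F(X_t)\,dt,
\qquad
V_k=\cR_k\big[q+\tfrac12|k|^2+r(k)\big].
\end{equation}
Here $q$ is the state cost and $r$ is an optional regularizer, such as a multiple of the $L_1$ norm. A constant input weight $R\succ0$ can be absorbed in $g$ and $r$.

\begin{assumption}
\label{as:data}
Either $\Omega$ is the flat torus (so $\tau=\infty$) and $\lambda>0$, or $\Omega\subset\re^n$ is a bounded $C^2$ domain and $\lambda\ge0$. The functions $f,g,q$ are bounded and measurable, $\sigma$ is Lipschitz, $\sigma\sigma^\top$ is uniformly positive definite, and $r:\re^m\to\re$ is convex and Lipschitz.
\end{assumption}

Under this assumption $V_k$ is continuously differentiable. Put
\begin{equation}
h(u,p)=\tfrac12|u|^2+r(u)+u\cdot p,\qquad D(u,p)=h(u,p)-\min_{u'}h(u',p).
\end{equation}
For a policy $k$, let $p_k=g^\top\nabla V_k$ and $D_k=D(k,p_k)$. The \emph{greedy policy} $k^+=\prox_r(-p_k)$ minimizes $h(\cdot,p_k)$ at each state.

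\begin{assumption}
\label{as:opt}
There is a policy $k^*$ with $(k^*)^+=k^*$.
\end{assumption}

This says that the Hamilton-Jacobi-Bellman equation has a strong solution $V^*=V_{k^*}$. It implies $V_k\ge V^*$ for all $k$; see \eqref{eq:W}. \emph{Assumptions \ref{as:data} and \ref{as:opt} are in force throughout.} We measure a policy by its gap and its \emph{worst-case gap},
\begin{equation}
W_k=V_k-V^*,\qquad \cH(k)=\|W_k\|_\infty .
\end{equation}

\begin{definition}[temperature]
\label{def:temp}
A \emph{temperature} of the plant is a number $\theta>0$ such that $\sigma\sigma^\top\succeq\theta\,gg^\top$ on $\Omega$. The noise is \emph{matched} if $\sigma\sigma^\top=\theta\,gg^\top$.
\end{definition}

A temperature exists by Assumption \ref{as:data}, and we fix one. Matched noise is the familiar condition of path integral control \cite{kappen}. It holds, for example, when $g$ and $\sigma$ are nonzero constant multiples of the identity. We use it only to prove sharpness.

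Suppose first that $r=0$, and let $E_k=k+p_k$. The derivative of $V_k(x)$ in a direction $v$ is $\cR_k[E_k\cdot v](x)$. Thus $E_k$ is the gradient of $V_k(x)$ in the metric $\cR_k[v\cdot v'](x)$, for all initial states $x$ at once. This is the \emph{natural gradient}. Its LQR counterpart is $RK-B^\top P_K$, up to a constant factor \cite{fazel,bu}. For general $r$ we consider the proximal natural gradient flow
\begin{equation}
\label{eq:flow}
\dot k=-k+\prox_r(k-E_k)=k^+-k ,
\end{equation}
as a differential equation in $L^\infty$. It reads $\dot k=-E_k$ when $r=0$. The size of the gradient is measured by
\begin{equation}
N_k(x)=\big(2\,\cR_kD_k(x)\big)^{1/2}.
\end{equation}
If $r=0$, then $2D_k=|E_k|^2$, so $N_k(x)$ is exactly the norm of the natural gradient. Otherwise it is the analogue of the proximal quantity used in \cite{karimi}.

\subsection{Convergence guarantees and a saturated Polyak-\L ojasiewicz inequality}

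The comparison function and the profile are easiest to give in parametric form.

\begin{definition}
\label{def:alpha}
Let $\Lambda(z)=\log(1+z)-z/(1+z)$, an increasing bijection of $[0,\infty)$. For $z,t\ge0$ define
\begin{equation}
\alpha\big(\theta\Lambda(z)\big)=\sqrt\theta\,\frac{z}{1+z},
\qquad
S_t\big(\theta\Lambda(z)\big)=\theta\Lambda(z\ex^{-t}).
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:alpha}
The maps $S_t$ form the flow of $\dot H=-\alpha(H)^2$. For all $H,t\ge0$,
\begin{gather}
\frac{\theta H}{\theta+2H}\le\alpha(H)^2\le\min\{2H,\theta\},\label{eq:alphabounds}\\
H-\theta t\le S_t(H)\le\theta\min\Big\{\log\big(1+\ex^{1+H/\theta-t}\big),\ \tfrac12\ex^{2(1+H/\theta-t)}\Big\}.\label{eq:Sbounds}
\end{gather}
\end{lemma}

So $\alpha$ is within a factor of two of a class-$\Ksat$ function. The curve $S_t(H)$ follows a line of slope $-\theta$, up to an error of order $\theta$, until $t=H/\theta$. After that it decays like $\ex^{-2t}$. We can now state the inequality on which the paper rests.

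\begin{theorem}[saturated \PLI]
\label{thm:pli}
For every policy $k$ and every state $x$, with $H=\cH(k)$,
\begin{equation}
\label{eq:pli}
N_k(x)^2\ \ge\ \alpha(H)^2-\alpha\big(H-W_k(x)\big)^2 .
\end{equation}
In particular $N_k(x)\ge\alpha(\cH(k))$ wherever the gap $W_k$ is largest.
\end{theorem}

Notice that \eqref{eq:pli} involves no bound on $k$. Given $\theta$, it is also independent of the dimension, the discount, the drift and the state cost. The proof uses no estimate of a transition density. It constructs a convex function of $W_k$ whose second-order It\^o term pays for the difference between $\nabla V_k$ and $\nabla V^*$.

\begin{theorem}[linear-exponential convergence]
\label{thm:flow}
For every policy $k_0$, the flow \eqref{eq:flow} has a unique solution $k_t$, defined for all $t\ge0$. Let $H=\cH(k_0)$. If $r=0$, then for all $t$ and $x$,
\begin{equation}
\label{eq:profile}
\cH(k_t)\le S_t(H),\qquad W_{k_t}(x)\le S_t(H)-S_t\big(H-W_{k_0}(x)\big).
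\end{equation}
For general $r$, the same bounds hold with $S_{t/2}$ in place of $S_t$.
\end{theorem}

For $r=0$ and $\epsilon\le\theta$, every initial state is therefore $\epsilon$-optimal after time $H/\theta+1+\frac12\log(\theta/\epsilon)$. As for the LQR \cite{cui}, the saturated inequality also gives small-input input-to-state stability.

\begin{corollary}
\label{cor:iss}
Let $r=0$ and $\lambda>0$, and let $t\mapsto d_t\in L^\infty$ be continuous. Solutions of $\dot k=-E_k+d_t$ exist for all $t\ge0$, and the upper right derivative of their gap satisfies
\[
\tfrac{d^+}{dt}\cH(k_t)\le-\tfrac12\alpha(\cH(k_t))^2+\tfrac1{2\lambda}\|d_t\|_\infty^2 .
\]
Hence, if $\bar d=\sup_t\|d_t\|_\infty<\sqrt{\lambda\theta}$, then $\limsup_{t\to\infty}\cH(k_t)\le\alpha^{-1}(\bar d/\sqrt\lambda)$.
\end{corollary}

\subsection{The profile is exact}

A bound that ignores nearly all the data might be expected to be conservative for most plants. With matched noise it is not.

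\begin{theorem}[exact worst case]
\label{thm:sharp}
Fix any plant with matched noise and $r=0$.
\begin{enumerate}
\item If $\lambda=0$, then for every $H\ge0$ there is a policy $k_0$ with $\cH(k_0)=H$ for which \eqref{eq:pli} and \eqref{eq:profile} are equalities, at all states and all times.
\item If $\lambda=0$ or $n\ge2$, then for all $H,t\ge0$,
\begin{equation}
\sup\{\cH(k_t)~|~\cH(k_0)\le H\}=S_t(H).
\end{equation}
\end{enumerate}
\end{theorem}

All of these plants thus share one worst-case profile, whatever their drift, state cost or domain. The extremal policies add to $k^*$ a strong repulsion from the surface of a ball. The repulsion peaks in a layer whose relative width is of order $\ex^{-H/\theta}$, and the flow widens this layer by a factor $\ex$ per unit time. This produces the linear phase. Such layers play the role that high gain curves play in \cite{source}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
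\section{Applications to policy optimization algorithms}
\label{sec:appl}

\subsection{Greedy steps do not remove the linear phase}

Time in a flow can be rescaled, so it matters whether the profile persists for iterations. For $\gamma\in(0,1]$, call a policy $k'$ a \emph{$\gamma$-improvement} of $k$ if $D(k',p_k)\le(1-\gamma)D_k$ almost everywhere. By convexity, the natural gradient step $k'=k+\gamma(k^+-k)$ is one. The case $\gamma=1$ is policy iteration.

\begin{theorem}
\label{thm:steps}
Let $k_0,k_1,\dots$ be policies, and write $H_j=\cH(k_j)$.
\begin{enumerate}
\item If each $k_{j+1}$ is a $\gamma$-improvement of $k_j$, then $H_j\le S_{\gamma j/2}(H_0)$.
\item For policy iteration, $H_{j+1}\le H_j-\theta(1-\ex^{-H_j/\theta})$. For $\epsilon\le\theta$ it reaches $H_j\le\epsilon$ within $\lceil H_0/\theta\rceil+\lceil\log_2\log_2(2\theta/\epsilon)\rceil$ steps.
\item For every plant with matched noise, $r=0$ and $\lambda=0$, and every value of $H_0$, there is an initial policy from which policy iteration satisfies $H_j\ge H_0-(2j+3)\theta$ for all $j$.
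\end{enumerate}
\end{theorem}

The final quadratic phase is expected of a Newton method and is known in related settings; see \cite{puterman,ma}. The point here is the length of the first phase, which parts 2) and 3) determine up to a factor of two and an additive constant.

\subsection{The Euclidean gradient has an exponentially small constant}

The gradient studied in \cite{source} is taken in a fixed inner product, for a cost averaged over initial states. We now do the same. Let $\nu$ be a probability measure on $\Omega$, and put $J(k)=\int V_k\,d\nu$ and $J^*=J(k^*)$. The occupation density $\rho_k$ is defined by $\int\cR_kF\,d\nu=\int\rho_kF\,dx$. Fix a measurable weight $w>0$ and the norm $\|v\|_w^2=\int w|v|^2dx$. For $r=0$ the corresponding gradient is
\begin{equation}
\nabla J(k)=\rho_kE_k/w .
\end{equation}
For any $r$ and any step size $\eta>0$, we consider the proximal gradient method that treats the input cost implicitly:
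\begin{equation}
\label{eq:prox}
k_{j+1}(x)=\arg\min_u\Big\{\rho_{k_j}(x)\,h\big(u,p_{k_j}(x)\big)+\frac{w(x)}{2\eta}|u-k_j(x)|^2\Big\}.
\end{equation}
When $r=0$ this is $k_{j+1}=k_j-\eta\nabla J(k_j)/(1+\eta\rho_{k_j}/w)$.

\begin{theorem}
\label{thm:euclid}
Suppose that $\rho_{k^*}\ge\mu w$ for some $\mu>0$.
\begin{enumerate}
\item If $r=0$, every policy satisfies
\begin{equation}
\label{eq:euclid}
\|\nabla J(k)\|_w^2\ \ge\ 2\mu\,\ex^{-2-3\cH(k)/\theta}\,\big(J(k)-J^*\big).
\end{equation}
\item For every $r$, $\eta>0$ and $k_0$, the iterates \eqref{eq:prox} are policies, $V_{k_j}$ is nonincreasing in $j$, and
\[
J(k_j)-J^*\le\Big(1-\frac{\eta\mu}{450(1+\eta\mu)}\,\ex^{-3\cH(k_0)/\theta}\Big)^{j}\big(J(k_0)-J^*\big).
\]
\end{enumerate}
\end{theorem}

Notice that the hypothesis concerns only the optimal policy. Nothing is assumed about the densities of the iterates.

\subsection{Convergence analysis of the planar integrator}

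The exponential factor in Theorem \ref{thm:euclid} is needed even for a very simple plant. Let $dX_t=u_t\,dt+dB_t$ in the unit disc of $\re^2$, with $q=0$, $r=0$ and $\lambda=0$. Then $\theta=1$, $k^*=0$ and $J^*=0$. Let $\nu$ be uniform on the circle $|x|=1/\ex$, and take $w=\rho_{k^*}$, so that $\mu=1$.

\begin{theorem}
\label{thm:disc}
For this problem and every $\Delta>0$ there is $C>0$ with the following property. For all large $H$ there is a policy $k_0$ with $J(k_0)=\Delta$ and $\cH(k_0)=H$ such that
\begin{enumerate}
\item $\|\nabla J(k_0)\|_w^2\le C\ex^{-3H}$;
\item for every $\eta>0$, the iterates \eqref{eq:prox} satisfy $J(k_j)\ge\Delta-C\ex^{-H}$ whenever $j\eta\le\ex^{2H}/C$.
\end{enumerate}
\end{theorem}

Part 1) shows that the exponent $3$ in \eqref{eq:euclid} cannot be lowered. It also shows that the gradient has infimum zero on every level set $\{J=\Delta\}$, which gives the following.

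\begin{corollary}
\label{cor:none}
The average cost of the planar integrator satisfies neither a local \PLI nor a positive-definite lower bound.
\end{corollary}

\subsection{Comments on the difference between continuous and discrete time}

In discrete time the state spends one full step at its initial value. The occupation measure therefore dominates $\nu$ for every policy, and the usual gradient dominance estimates rest on this fact \cite{kakade,fazel}. In continuous time a large input can empty a region almost at once. A linear feedback cannot be large in one small region only, but a nonlinear feedback can. A thin repelling layer then adds a fixed amount to the average cost while being almost never visited.

The worst-case gap detects such a layer, and the natural gradient acts on it however rarely it is visited. From the policies of Theorem \ref{thm:disc}, the natural flow halves the average cost in time $H+O(1)$, whereas \eqref{eq:prox} needs a total step length of at least a constant times $\ex^{2H}$.

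%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and future works}
\label{sec:concl}

Under Assumptions \ref{as:data} and \ref{as:opt}, the saturated \PLI and the linear-exponential profile hold for nonlinear stochastic control, provided that one uses the natural gradient and the worst-case gap. For matched noise, apart from discounted scalar plants, we obtained the worst-case profile exactly. For the Euclidean gradient and the average cost, the hierarchy of \cite{source} can fail altogether, and \eqref{eq:euclid} takes its place. The convergence guarantees cover proximal methods with an $L_1$ penalty on the input. This differs from an $L_1$ penalty on the entries of a gain matrix, which we do not treat.

Three questions remain. First, although the exponent in \eqref{eq:euclid} is sharp, we only locate the worst-case convergence \emph{time} of the Euclidean method between orders $\ex^{2H/\theta}$ and $\ex^{3H/\theta}$. Second, we analyzed the iteration \eqref{eq:prox}, and did not prove global existence for the flow $\dot k=-\nabla J(k)$. Third, our state space is compact and our noise is nondegenerate and uncontrolled. The results therefore complement those for the LQR and do not contain them, and a common generalization would be of interest.

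%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{APPENDIX}

\subsection{Preliminaries}

Relations between measurable functions are meant almost everywhere. Let $\cW\subset C^1(\overline\Omega)$ be the space of functions in $W^{2,n+1}(\Omega)$ that vanish on $\partial\Omega$, and let
\[
\cA_kv=\lambda v-\tfrac12\trace(\sigma\sigma^\top\nabla^2v)-(f+gk)\cdot\nabla v .
\]
We write $\cA_*$, $\cR_*$ and $p_*$ for the objects attached to $k^*$. Three standard facts are used; see \cite[Ch.~9]{gt} and \cite[Ch.~2]{krylov}.
\begin{itemize}
\item[(F1)] For bounded $F$, $\cR_kF$ is the unique $v\in\cW$ with $\cA_kv=F$. Moreover $\|\cR_kF\|_{C^1}\le C\|F\|_{L^{n+1}}$, where $C$ depends on $k$ only through a bound on $\|k\|_\infty$.
\item[(F2)] If $v\in\cW$ and $\cA_kv\le0$ on $\{v>0\}$, then $v\le0$. In particular $\cA_kv\le F$ implies $v\le\cR_kF$, and likewise with both inequalities reversed.
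\item[(F3)] For $v\in\cW$ and $0<s\le1$, $\|\nabla v\|_\infty\le C\big(s\|\trace(\sigma\sigma^\top\nabla^2v)\|_\infty+\|v\|_\infty/s\big)$.
\end{itemize}
Fact (F3) is the local $W^{2,n+1}$ estimate on balls of radius $s$, combined with Morrey's inequality; see also \cite[Sec.~3.1]{lunardi}. Fact (F1) gives the existence of $\rho_k$ by duality.

For policies $k$ and $\pi$ we have $\cA_\pi v=\cA_kv+(k-\pi)\cdot g^\top\nabla v$. This gives the performance difference identity (compare \cite{kakade})
\begin{equation}
\label{eq:pdl}
\cA_\pi(V_k-V_\pi)=h(k,p_k)-h(\pi,p_k)=D_k-D(\pi,p_k).
\end{equation}
Applied to the pair $(k^*,k)$, it yields
\begin{equation}
\label{eq:W}
\cA_kW_k=D(k,p_*)\ge0 .
\end{equation}

For $v\in\cW$ put $\zeta_v=|g^\top\nabla v|/\sqrt2$. If $\Phi$ is $C^2$ with $\Phi(0)=0$, then $\Phi(v)\in\cW$ and
\[
\cA_k\Phi(v)=\Phi'(v)\cA_kv+\lambda\big(\Phi(v)-v\Phi'(v)\big)-\tfrac12\Phi''(v)|\sigma^\top\nabla v|^2 .
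\]
For convex $\Phi$ the middle term is nonpositive, so Definition \ref{def:temp} gives
\begin{equation}
\label{eq:chain}
\cA_k\Phi(v)\le\Phi'(v)\cA_kv-\theta\Phi''(v)\zeta_v^2 .
\end{equation}
For concave $\Phi$ the inequality is reversed.

\begin{lemma}
\label{lem:sqrt}
For all $u,p,p'\in\re^m$, $\sqrt{D(u,p')}\le\sqrt{D(u,p)}+|p'-p|/\sqrt2$.
\end{lemma}

\emph{Proof.} Let $\bar u$ minimize $h(\cdot,p)$, and let $\xi=p'-p$. Strong convexity gives $D(u',p)\ge|u'-\bar u|^2/2$ for all $u'$. Therefore
\begin{align*}
D(u,p')&=D(u,p)+(u-\bar u)\cdot\xi+\max_{u'}\big\{(\bar u-u')\cdot\xi-D(u',p)\big\}\\
&\le D(u,p)+\sqrt{2D(u,p)}\,|\xi|+|\xi|^2/2 ,
\end{align*}
which is the square of the claimed bound. \qed

The next lemma is the exponential change of variable that is customary for equations with quadratic growth \cite{kobylanski}.

\begin{lemma}
\label{lem:exp}
Let $0\le U\in\cW$ and $b>0$. Suppose that $\cA_\pi U\ge F-b\zeta_U^2$ with $F$ bounded. Put $\Xi_b(U)=\frac\theta b(1-\ex^{-bU/\theta})$. Then
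\[
\cA_\pi\Xi_b(U)\ge\ex^{-bU/\theta}F,\qquad \cR_\pi\big[\ex^{-bU/\theta}F\big]\le\Xi_b(U)\le\min\{U,\theta/b\}.
\]
\end{lemma}

\emph{Proof.} The function $\Xi_b$ is concave and $\theta\Xi_b''=-b\,\Xi_b'$. Apply the reversed form of \eqref{eq:chain}, and then (F2). \qed

\subsection{Proofs of Results from Section \ref{sec:setup}}

We write $\omega=\alpha^2/2$ from now on.

\subsubsection*{Proof of Lemma \ref{lem:alpha}}
Since $\Lambda'(z)=z/(1+z)^2$, at $H=\theta\Lambda(z)>0$ we have
\begin{equation}
\label{eq:omega}
\alpha(H)^2=\theta z\Lambda'(z),\qquad
\omega'(H)=\frac1{1+z}\ge\ex^{-1-H/\theta},\qquad
\omega''(H)=-\frac1{\theta z}.
\end{equation}
Thus $\omega$ is increasing, concave and $1$-Lipschitz, and $\dot H=-\alpha(H)^2$ is equivalent to $\dot z=-z$.

Let $s=z/(1+z)$, so that $\alpha^2=\theta s^2$. The number $\chi=H/\theta=\sum_{i\ge2}s^i/i$ lies between $s^2/2$ and $s^2/(2-2s)$. This gives the upper bound in \eqref{eq:alphabounds}. Since $1-2s^2\le2-2s$, it also gives $\chi(1-2s^2)\le s^2$, which is the lower bound. Finally, \eqref{eq:Sbounds} follows from $\alpha^2\le\theta$, $z\le\ex^{1+H/\theta}$ and $\Lambda(z)\le\min\{\log(1+z),z^2/2\}$. \qed

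\subsubsection*{Proof of Theorem \ref{thm:pli}}
We prove a slightly stronger statement, which is needed later. Let $\pi$ be any policy with $D':=D(\pi,p_k)\le D_k$. We claim that
\begin{equation}
\label{eq:main}
\cR_\pi D_k\ \ge\ \omega(H)-\omega(H-W_k).
\end{equation}
The theorem is the case $\pi=k$.

Put $G=D_k-D'\ge0$ and $\zeta=\zeta_{W_k}=|p_k-p_*|/\sqrt2$. Write $W_k=(V_k-V_\pi)+W_\pi$. By \eqref{eq:pdl}, \eqref{eq:W} and Lemma \ref{lem:sqrt},
\begin{equation}
\label{eq:AW}
\cA_\pi W_k=G+D(\pi,p_*)\le G+(\sqrt{D'}+\zeta)^2 .
\end{equation}
Fix $\bar H>H$, and let $\Phi(v)=\omega(\bar H)-\omega(\bar H-v)$. This function is smooth and convex for $v<\bar H$, and $\Phi(0)=0$. Define $z(x)>0$ by $\theta\Lambda(z)=\bar H-W_k(x)$. By \eqref{eq:omega}, $\Phi'(W_k)=1/(1+z)$ and $\theta\Phi''(W_k)=1/z$. Hence \eqref{eq:chain} gives
\[
\cA_\pi\Phi(W_k)\le\frac{G+(\sqrt{D'}+\zeta)^2}{1+z}-\frac{\zeta^2}{z}\le G+D'=D_k .
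\]
The second step is the Cauchy-Schwarz inequality $(a+b)^2\le(1+z)(a^2+b^2/z)$. By (F2), $\Phi(W_k)\le\cR_\pi D_k$. Letting $\bar H\downarrow H$ proves \eqref{eq:main}. \qed

\subsubsection*{Proof of Theorem \ref{thm:flow}}
By \eqref{eq:pdl} and (F1), the map $k\mapsto V_k\in C^1$ is Lipschitz on bounded subsets of $L^\infty$. Since $\prox_r$ is $1$-Lipschitz, \eqref{eq:flow} has a unique maximal solution, which continues as long as $\|k_t\|_\infty$ stays bounded.

Fix $t$, and write $k=k_t$ and $H_t=\cH(k_t)$. As $\epsilon\downarrow0$ we have $k_{t+\epsilon}=(1-\epsilon)k+\epsilon k^++o(\epsilon)$ in $L^\infty$. Therefore
\[
h(k,p_k)-h(k_{t+\epsilon},p_k)\ge\beta\epsilon D_k-o(\epsilon).
\]
Here $\beta=1$ by convexity in general, and $\beta=2$ by direct expansion if $r=0$. By (F1), $\cR_{k_{t+\epsilon}}D_k\to\cR_kD_k$ uniformly. So \eqref{eq:pdl} and Theorem \ref{thm:pli} give, uniformly on $\Omega$,
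\begin{equation}
\label{eq:dini}
W_{k_{t+\epsilon}}\le W_k-\beta\epsilon\big(\omega(H_t)-\omega(H_t-W_k)\big)+o(\epsilon).
\end{equation}
Since $\omega(s)\le s$, the right side is at most $H_t-\beta\epsilon\,\omega(H_t)+o(\epsilon)$ when $\beta\epsilon\le1$. Thus $\frac{d^+}{dt}H_t\le-\beta\omega(H_t)$. The comparison lemma gives $H_t\le\bar H_t:=S_{\beta t/2}(H)$.

By concavity of $\omega$, \eqref{eq:dini} remains true with $\bar H_t$ in place of $H_t$. The lower right derivative of $Z_t=\bar H_t-W_{k_t}(x)\ge0$ is therefore at least $-\beta\omega(Z_t)$. Hence $Z_t\ge S_{\beta t/2}(Z_0)$, which is the pointwise bound.

It remains to exclude blow-up. Let $M=1+\|k\|_\infty$. The equation for $V_k$ gives
\[
\|\trace(\sigma\sigma^\top\nabla^2V_k)\|_\infty\le C\big(\|V_k\|_\infty+M\|\nabla V_k\|_\infty+M^2\big).
\]
Use (F3) with $s$ a small multiple of $1/M$, and absorb the gradient term. This gives $\|\nabla V_k\|_\infty\le CM(1+\|V_k\|_\infty)$. Along the solution $\|V_k\|_\infty\le\|V^*\|_\infty+H$. So $\|\dot k\|_\infty\le C'(1+\|k\|_\infty)$, and the solution is global. \qed

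\subsubsection*{Proof of Corollary \ref{cor:iss}}
Since $\cR_k1\le1/\lambda$,
\[
\tfrac{d}{dt}V_{k}=\cR_k\big[-|E_k|^2+E_k\cdot d_t\big]\le-\cR_kD_k+\|d_t\|_\infty^2/(2\lambda).
\]
The argument following \eqref{eq:dini} gives the differential inequality. This bounds $\|V_{k_t}\|_\infty$ on finite intervals, so global existence follows as above. The last claim follows by comparison, because $\alpha$ increases to $\sqrt\theta$. \qed

\subsubsection*{Proof of Theorem \ref{thm:sharp}}
Here $r=0$, so $k^*=-p_*$ and
\begin{equation}
\label{eq:quad}
\cA_kW_k=\tfrac12|k-k^*|^2,\qquad E_k=k-k^*+g^\top\nabla W_k .
\end{equation}

\emph{Step 1: an explicit family.} Let $\cB\subset\Omega$ be a small closed ball. Let $\varphi$ equal $1$ on $\cB$, vanish on $\partial\Omega$, and solve $\cA_*\varphi=0$ in $\Omega\setminus\cB$. Then $0\le\varphi\le1$, $\varphi\in W^{2,n+1}(\Omega\setminus\cB)$, and $\varphi$ is Lipschitz on $\Omega$. Given $c_0\ge0$, put $c=c_0\ex^{-t}$, $z=c(1-\varphi)$ and
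\[
\tilde k_t=k^*+\delta,\qquad \delta=\frac{\theta g^\top\nabla z}{1+z},\qquad \tilde W_t=\theta\big(\Lambda(c)-\Lambda(z)\big).
\]
Since $\Lambda'(0)=0$, the gradient of $\tilde W_t$ vanishes on both sides of $\partial\cB$. So $\tilde W_t\in\cW$. Its maximum is $\theta\Lambda(c)$.

Let $\Gamma=\theta^2|g^\top\nabla z|^2$. Because the noise is matched, $\Gamma=\theta|\sigma^\top\nabla z|^2$. Using $\Lambda''(z)=(1-z)/(1+z)^3$ we obtain
\begin{equation}
\label{eq:tildeW}
\cA_{\tilde k_t}\tilde W_t=\frac{\Gamma(1-z)}{2(1+z)^3}+\frac{\Gamma z}{(1+z)^3}+\psi=\tfrac12|\delta|^2+\psi,
\qquad
\psi=\lambda\big(\tilde W_t-\theta c\varphi\Lambda'(z)\big).
\end{equation}
As $0\le\Lambda'\le1/4$, both terms in the last bracket lie in $[0,\theta c\varphi/4]$. Hence $|\psi|\le\lambda\theta c_0\varphi/4$. Since $\dot z=-z$, we also have
\begin{equation}
\label{eq:tildeE}
\tilde E:=\delta+g^\top\nabla\tilde W_t=\frac{\theta g^\top\nabla z}{(1+z)^2}=-\frac{d}{dt}\tilde k_t .
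\end{equation}

\emph{Step 2: the case $\lambda=0$.} Now $\psi=0$, so $W_{\tilde k_t}=\tilde W_t$ by \eqref{eq:quad} and \eqref{eq:tildeW}. By \eqref{eq:tildeE}, $\tilde k_t$ solves \eqref{eq:flow}. Choose $c_0$ with $\theta\Lambda(c_0)=H$. The formula for $\tilde W_t$ is then equality in \eqref{eq:profile}. Also
\[
N_{\tilde k_t}^2=-\partial_t\tilde W_t=\alpha(\theta\Lambda(c))^2-\alpha(\theta\Lambda(z))^2,
\]
which is equality in \eqref{eq:pli}. This proves part 1), and part 2) for $\lambda=0$.

For $\lambda>0$ and $n\ge2$ we show that $\psi$ becomes negligible as $\cB$ shrinks. The policies are then not uniformly bounded, so the estimates must be made in a weaker norm.

\emph{Step 3: change of policy.} We claim that if $\cH(k)\le\bar H$, then for all bounded $F\ge0$,
\begin{equation}
\label{eq:equiv}
C^{-1}\|\cR_*F\|_\infty\le\|\cR_kF\|_\infty\le C\|\cR_*F\|_\infty ,
\end{equation}
where $C$ depends only on $\bar H/\theta$. This is a Markovian form of the invariance of BMO under a change of measure \cite{kazamaki}, and we include a proof.

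For policies $\pi,\pi'$, let $U=\cR_{\pi'}F$ and $M=\|U\|_\infty$, which we may assume positive. Then
\[
\cA_\pi U=F+(\pi'-\pi)\cdot g^\top\nabla U\ge F-\tfrac M{2\theta}|\pi-\pi'|^2-\tfrac\theta M\zeta_U^2 .
\]
Lemma \ref{lem:exp} with $b=\theta/M$ gives $\cR_\pi F\le\ex M\big(1+\cR_\pi[|\pi-\pi'|^2]/(2\theta)\big)$. It remains to bound the last factor when $\{\pi,\pi'\}=\{k,k^*\}$. By \eqref{eq:quad}, $\cR_k[|k-k^*|^2]\le2\bar H$. Also
\[
\cA_*W_k=\tfrac12|k-k^*|^2+(k-k^*)\cdot g^\top\nabla W_k\ge\tfrac14|k-k^*|^2-2\zeta_{W_k}^2 .
\]
Define the seminorm $\|v\|_*=\|\cR_*[|v|^2]\|_\infty^{1/2}$. Lemma \ref{lem:exp} with $b=2$ gives
\begin{equation}
\label{eq:bmo}
\|k-k^*\|_*^2\le2\theta\,\ex^{2\bar H/\theta},
\end{equation}
and \eqref{eq:equiv} follows.

\emph{Step 4: stability.} Let $k_t$ solve \eqref{eq:flow} with $k_0=\tilde k_0$. In this step, constants do not depend on $\cB$ or $t$. By \eqref{eq:tildeW} and $\lambda\cR_k1\le1$, we have $\cH(\tilde k_t)\le\bar H:=\theta\Lambda(c_0)+\theta c_0/4$. By Theorem \ref{thm:flow}, $\cH(k_t)\le\bar H$ as well.

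Put $v=k_t-\tilde k_t$, $U=W_{k_t}-\tilde W_t$ and $\epsilon_\cB=\|\cR_*\varphi\|_\infty$. By \eqref{eq:bmo} and $|\tilde E|\le|\delta|$, both $\|v\|_*$ and $\|\tilde E\|_*$ are at most $C$. Equations \eqref{eq:quad}--\eqref{eq:tildeE} give
\[
\cA_{k_t}U=F:=\tilde E\cdot v+\tfrac12|v|^2-\psi,\qquad \dot v=-v-g^\top\nabla U .
\]
By \eqref{eq:equiv} and the Cauchy-Schwarz inequality,
\[
\|U\|_\infty\le M:=\big\|\cR_{k_t}|F|\big\|_\infty\le C(\|v\|_*+\epsilon_\cB).
\]
The identity $\cA_{k_t}(U^2)=2UF-\lambda U^2-|\sigma^\top\nabla U|^2$ gives $\cR_{k_t}[|\sigma^\top\nabla U|^2]\le2M^2$. Using \eqref{eq:equiv} again, $\|g^\top\nabla U\|_*\le CM$. Hence $\|\dot v\|_*\le C(\|v\|_*+\epsilon_\cB)$. Since $v=0$ at $t=0$, Gr\"onwall's lemma yields
\begin{equation}
\label{eq:close}
\big|\cH(k_t)-\theta\Lambda(c_0\ex^{-t})\big|\le\|U\|_\infty\le C\ex^{Ct}\epsilon_\cB .
\end{equation}

\emph{Step 5: shrinking the ball.} For $n\ge2$, the optimal process started elsewhere almost surely does not hit the center of $\cB$. To see this, choose affine coordinates in which the center is $0$ and $\sigma\sigma^\top(0)=I$. Since $\sigma$ is Lipschitz, the generator applied to $-\log|x|-K|x|$ is at most $\big(C-K(n-1)/2\big)/|x|+CK$. For large $K$ this is negative near $0$. So this function is a local supermartingale along the process near $0$, and it tends to $+\infty$ at $0$.

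Now $\varphi(x)$ is the discounted probability of hitting $\cB$ before $\tau$. It therefore tends to zero for $x\ne0$ as the radius shrinks. By bounded convergence and (F1), $\epsilon_\cB\to0$.

The case $H=0$ is trivial. For $H>0$ take $c_0$ with $\theta\Lambda(c_0)<H$. By \eqref{eq:close}, $\cH(k_0)\le H$ for small balls, and $\cH(k_t)\to S_t(\theta\Lambda(c_0))$. Letting $\theta\Lambda(c_0)\uparrow H$ shows that the supremum is at least $S_t(H)$. Theorem \ref{thm:flow} gives the reverse inequality. \qed

\subsection{Proofs of Results from Section \ref{sec:appl}}

\subsubsection*{Proof of Theorem \ref{thm:steps}}
Write $k=k_j$, $\pi=k_{j+1}$ and $H=H_j$.

1) By \eqref{eq:pdl} and \eqref{eq:main}, $V_k-V_\pi\ge\gamma\cR_\pi D_k\ge\gamma\big(\omega(H)-\omega(H-W_k)\big)$. Since $\omega(s)\le s$, this gives $H_{j+1}\le H-\gamma\omega(H)$. The right side is at most $S_{\gamma/2}(H)$ because $\omega$ is increasing. Now iterate.

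2) Here $D'=0$ in \eqref{eq:AW}. The convex function $\Phi(v)=\theta\ex^{-H/\theta}(\ex^{v/\theta}-1)$ satisfies $\theta\Phi''=\Phi'\le1$ on $[0,H]$. By \eqref{eq:chain}, $\cA_\pi\Phi(W_k)\le G=\cA_\pi(V_k-V_\pi)$. Thus $W_\pi\le W_k-\Phi(W_k)\le H-\Phi(H)$, which is the stated recursion.

Let $\chi_j=H_j/\theta$. The bound $\ex^s\le1+(\ex-1)s$ on $[0,1]$, used at $s=\ex^{-\chi_j}$, gives $\ex^{\chi_{j+1}}-1\le(\ex^{\chi_j}-1)/\ex$. So $\chi_j\le1$ after $\lceil\chi_0\rceil$ steps. The recursion also gives $\chi_{j+1}\le\chi_j^2/2$. After $i$ further steps, therefore, $\chi_j\le2\cdot2^{-2^i}$.

3) Let $\varphi$ be as in the proof of Theorem \ref{thm:sharp}, and put $y=1-\varphi$. For $\kappa\in C^1[0,1]$ consider $k=k^*+\theta\kappa(y)g^\top\nabla y$. Let $P$ solve
\begin{equation}
\label{eq:P}
P'=\kappa^2-2\kappa P=(\kappa-P)^2-P^2,\qquad P(0)=0 .
\end{equation}
The function $\theta\int_y^1P$ belongs to $\cW$ because $P(0)=0$. The operator $\cA_k$ maps it to
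\[
\tfrac12\theta^2|g^\top\nabla y|^2(P'+2\kappa P)=\tfrac12|k-k^*|^2 ,
\]
so it equals $W_k$. Consequently $k^+=k^*+\theta P(y)g^\top\nabla y$, and policy iteration replaces $\kappa$ by $P$.

Start from $\kappa_0=c/(1+cy)$ with $\theta\Lambda(c)=H_0$. This is the extremal policy of Theorem \ref{thm:sharp}. We may assume $c\ge1$, since otherwise $H_0<\theta$ and the claim is trivial. If $\kappa\ge0$ and $\kappa'\ge-\kappa^2$, then \eqref{eq:P} gives $P\ge0$, $P'\ge-P^2$ and $(\kappa-P)'\ge-2\kappa(\kappa-P)$. Hence $P\le\kappa$. By induction, $0\le\kappa_j\le\kappa_0\le1/y$.

Put $F_j=y-y^2\kappa_j$, so that $0\le F_j\le y$ and $F_0\le1/c$. By \eqref{eq:P},
\[
F_{j+1}'=(2F_jF_{j+1}-F_j^2)/y^2 .
\]
Suppose $F_j\le a$. Then $F_{j+1}\le2a$ for $y\le2a$, and for larger $y$ Gr\"onwall's lemma gives $F_{j+1}\le2a\exp\int_{2a}^\infty2ay^{-2}dy=2\ex a$. Therefore $F_{j+1}\le a:=(2\ex)^{j+1}/c$. If $a<1$, then
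\[
H_j/\theta=\int_0^1\kappa_{j+1}\,dy\ge\int_a^1\Big(\frac1y-\frac a{y^2}\Big)dy\ge\log c-(j+1)\log(2\ex)-1 .
\]
If $a\ge1$, the final bound is trivial. To conclude, use $\log c\ge\Lambda(c)-0.2$ for $c\ge1$, and $\log(2\ex)<1.7$. \qed

\subsubsection*{Proof of Theorem \ref{thm:euclid}}
Fix a policy $k$, and put $\chi=\cH(k)/\theta$ and $\Delta=J(k)-J^*$. We first establish three estimates:
\begin{equation}
\label{eq:three}
\int\rho_kD_k\ge\ex^{-1-\chi}\Delta,\qquad
\int wD_k\le\frac{\ex^{\chi}}{\mu}\Delta,\qquad
\cR_kD_k\le2\theta\ex^{\chi}.
\end{equation}
For the first, Theorem \ref{thm:pli} and concavity give $\cR_kD_k\ge\omega'(\cH(k))W_k$. Integrate against $\nu$ and use \eqref{eq:omega}.

For the second, \eqref{eq:pdl} and Lemma \ref{lem:sqrt} give $\cA_*W_k=D_k-D(k^*,p_k)\ge D_k-\zeta_{W_k}^2$. Lemma \ref{lem:exp} then gives $\cR_*D_k\le\ex^\chi W_k$. Integrate against $\nu$ and use $\mu w\le\rho_{k^*}$.

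For the third, \eqref{eq:W} and Lemma \ref{lem:sqrt} give $\cA_kW_k\ge D_k/2-\zeta_{W_k}^2$, and Lemma \ref{lem:exp} applies again.

1) For $r=0$ we have $\|\nabla J(k)\|_w^2=2\int\rho_k^2D_k/w$. The Cauchy-Schwarz inequality gives $\|\nabla J(k)\|_w^2\int wD_k\ge2\big(\int\rho_kD_k\big)^2$. Now \eqref{eq:euclid} follows from \eqref{eq:three}.

2) Let $k'$ be the successor of $k$ in \eqref{eq:prox}. Put $a=\eta\rho_k/w$ and $G=h(k,p_k)-h(k',p_k)$. We claim that
\begin{equation}
\label{eq:G}
G\ge\tfrac12|k-k'|^2,\qquad G\ge\frac{a}{1+a}D_k .
\end{equation}
Where $a=0$ we have $k'=k$, and both are trivial. Where $a>0$, the vector $(k-k')/a$ is a subgradient of $h(\cdot,p_k)$ at $k'$, so strong convexity gives the first inequality. For the second, compare $k'$ in \eqref{eq:prox} with $k+s(k^+-k)$, where $s=a/(1+a)$. Strong convexity gives
\[
G\ge sD_k+\tfrac12\big(s(1-s)-s^2/a\big)|k^+-k|^2=sD_k .
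\]

Since $G\ge0$, $k'$ is bounded. By \eqref{eq:pdl}, $U=V_k-V_{k'}=\cR_{k'}G\ge0$. Let $\ell=\int U\,d\nu=J(k)-J(k')$. Exchanging the two policies in \eqref{eq:pdl}, and using \eqref{eq:G},
\[
\cA_kU=G-(k-k')\cdot g^\top\nabla U\ge G-2\sqrt G\,\zeta_U\ge G/2-2\zeta_U^2 .
\]
Lemma \ref{lem:exp} with $b=2$ gives $\cA_k\Xi_2(U)\ge0$ and
\begin{equation}
\label{eq:low}
\int_{\{U\le\theta\}}\rho_kG\le2\ex^2\ell .
\end{equation}

To control the remaining states, let
\[
v=\cR_k\big[D_k\mathbf 1_{\{U>\theta\}}\big]-2\theta\ex^\chi\,\Xi_2(U)/\Xi_2(\theta).
\]
By the third estimate in \eqref{eq:three}, $v\le0$ where $U>\theta$. Elsewhere $\cA_kv\le0$. So $v\le0$ by (F2). Since $\Xi_2(U)\le U$ and $\Xi_2(\theta)\ge0.4\,\theta$, we obtain
\begin{equation}
\label{eq:high}
\int_{\{U>\theta\}}\rho_kD_k\le5\ex^\chi\ell .
\end{equation}

Let $a_0=\frac12\eta\mu\,\ex^{-1-2\chi}$. Where $a\ge a_0$, \eqref{eq:G} gives $D_k\le(1+1/a_0)G$. Where $a<a_0$ we have $\rho_k\le a_0w/\eta$. Combining these with \eqref{eq:three}, \eqref{eq:low} and \eqref{eq:high},
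\[
\ex^{-1-\chi}\Delta\le\int\rho_kD_k\le5\ex^\chi\ell+2\ex^2(1+1/a_0)\ell+\tfrac12\ex^{-1-\chi}\Delta .
\]
It follows that
\[
\Delta\le2\ex^{1+3\chi}\Big(20+\frac{81}{\eta\mu}\Big)\ell\le450\Big(1+\frac1{\eta\mu}\Big)\ex^{3\chi}\ell .
\]
Finally, $U\ge0$ implies $\cH(k_j)\le\cH(k_0)$ for all $j$, so this estimate can be iterated. \qed

\subsubsection*{Proof of Theorem \ref{thm:disc}}
Choose $L>1$ such that $\log(L/y_0)=\Delta$, where $y_0=L-1$. We use the harmonic coordinate $y=L+\log|x|$, in which $\nu$ is carried by $\{y=y_0\}$. Below, $C$ depends only on $L$.

Consider radial policies $k=\kappa(y)\nabla y$, where $\kappa$ is bounded and vanishes for $y<0$. Let $P$ solve \eqref{eq:P}, with $P=0$ for $y<0$. As in the proof of Theorem \ref{thm:steps},
\[
V_k=\int_y^LP,\qquad E_k=(\kappa-P)\nabla y .
\]
The occupation density is radial. It equals $\varrho(y)/(2\pi)$, where
\begin{equation}
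\label{eq:rho}
\varrho'=2\kappa\varrho-2\cdot\mathbf 1_{\{y>y_0\}},\qquad\varrho(L)=0 .
\end{equation}
Indeed, for radial $v\in\cW$, integration by parts gives
\[
\int\frac{\varrho}{2\pi}\cA_kv\,dx=-\int\varrho\,(v''/2+\kappa v')\,dy=-\int_{y_0}^Lv'\,dy=v(y_0).
\]
For $k^*$ the solution of \eqref{eq:rho} is $\varrho_*=2\min\{1,L-y\}$. Hence
\[
2J(k)=\int\varrho\kappa^2dy,\qquad\|\nabla J(k)\|_w^2=\int\frac{\varrho^2}{\varrho_*}(\kappa-P)^2dy .
\]
The iteration \eqref{eq:prox} preserves this class of policies.

1) Let $s=L\ex^{1/2-H}$, with $H$ so large that $2s\le y_0$. Take $P=y/s^2$ on $[0,s]$ and $P=1/y$ on $[s,L]$. Define $\kappa_0=P+\sqrt{P'+P^2}$, so that \eqref{eq:P} holds. Then
\[
J(k_0)=\int_{y_0}^LP=\Delta,\qquad\cH(k_0)=\int_0^LP=\tfrac12+\log(L/s)=H .
\]
On $(s,L]$ we have $\kappa_0=P=1/y$, so \eqref{eq:rho} gives $\varrho(s)=2s^2/(y_0L)$. On $[0,s]$ we have $\varrho\le\varrho(s)$, $\varrho_*=2$ and $(\kappa_0-P)^2\le2/s^2$. Therefore
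\[
\|\nabla J(k_0)\|_w^2\le\frac{4s^3}{(y_0L)^2}\le C\ex^{-3H}.
\]

2) Consider any policy in the class such that
\begin{equation}
\label{eq:trap}
J(k)\le\Delta,\qquad\frac1{4s}\le\kappa\le\frac2s\quad\text{on }(s,2s).
\end{equation}
Put $Q=\int_0^{2s}\varrho\kappa^2dy$. On $(s,2s)$ we have $\varrho'=2\kappa\varrho$, so $\varrho$ increases and $\varrho(s)\le\ex^{-1/2}\varrho(2s)$. Thus
\[
Q\ge\frac{\varrho(2s)-\varrho(s)}{8s}\ge\frac{\varrho(2s)}{24s}.
\]
Let $\bar\kappa=1/(y+46s)$, which satisfies $\bar\kappa'=-\bar\kappa^2$. By \eqref{eq:rho},
\[
\varrho\kappa^2\ge\varrho(2\kappa\bar\kappa-\bar\kappa^2)=(\varrho\bar\kappa)'+2\bar\kappa\,\mathbf 1_{\{y>y_0\}} .
\]
Integrating over $(2s,L)$ and adding $Q$ gives
\[
2J(k)\ge Q-\frac{\varrho(2s)}{48s}+2\int_{y_0}^L\bar\kappa\,dy\ge\frac Q2+2\Delta-Cs .
\]
So \eqref{eq:trap} implies both $J(k)\ge\Delta-Cs$ and $Q\le Cs$.

We now bound the gradient on $(s,2s)$. For $y<y_0$, equations \eqref{eq:P} and \eqref{eq:rho} give $(\varrho P)'=\varrho\kappa^2$. Hence $0\le\varrho P\le Q$ on $(s,2s)$. There we also have $0\le\varrho\kappa\le2\varrho(2s)/s\le48Q$. One step of \eqref{eq:prox} therefore changes $\kappa$ on $(s,2s)$ by at most
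\[
\eta\varrho|\kappa-P|/\varrho_*\le24\eta Q\le C\eta s .
\]
Initially $1/(2s)\le\kappa_0\le1/s$ on this interval, and $J(k_j)\le\Delta$ for all $j$ by Theorem \ref{thm:euclid}. By induction, \eqref{eq:trap} holds for $k_j$ as long as $jC\eta s\le1/(4s)$. For these $j$ we have $J(k_j)\ge\Delta-Cs$. Since $s=L\ex^{1/2-H}$, this is the claim. \qed

\end{document}
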